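\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[british]{babel}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}

\title{Private Randomness Agreement from Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Two parties who share an authenticated public channel and $n$ further channels, all but one held by an unbounded active adversary, can efficiently agree on a perfectly private key with arbitrarily small error probability.
  We prove this known theorem without hash functions, codes, or field arithmetic. Bob publishes each number he receives together with a random decoy, and a secret bit records which of the two is larger.
  The protocol takes three rounds, and its communication per key bit is $\mathcal{O}(n\log(n/\delta))$ for error probability $\delta$.
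  With lines over a finite field in place of pairs, the same proof gives rate $\mathcal{O}(n)$ for keys of $\Omega(\log(n/\delta))$ bits. It also establishes the security of the four-round protocol of Christensen and Popovski for every hash family that they allow.
\end{abstract}

\section{Introduction}
Distant users of a quantum key distribution (QKD) network depend on relays, and a dishonest relay can read and modify whatever it forwards. A natural defence is to use $n$ vertex-disjoint paths, see e.g.~\cite{Salvail}. If these paths are the only means of communication, most of them must be honest for delivery to be guaranteed~\cite{DDWY,FW}.

Christensen and Popovski~\cite{CP} give the users an authenticated public channel as well, and call the resulting task \emph{private randomness agreement} (PRA). Their main result is that one honest path is then enough: a four-round protocol built from an $\varepsilon$-strongly universal hash family is perfectly private, errs with probability at most $1-(1-\varepsilon)^{n-1}$, and can be run in polynomial time. They also give a three-round protocol of exponential cost and a lower bound for one round.

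The same model appears in earlier work on \emph{secure message transmission by public discussion}, where efficient three-round protocols are known. Franklin and Wright~\cite{FW} use a linear authentication code over a finite field, and Shi, Jiang, Safavi-Naini, and Tuhin~\cite{SJST} use strongly universal hashing; a short account of the latter protocol is given in~\cite[Sec.\,4.1]{FKY}. These two are the simplest solutions that we know of, and the closest to ours. Other protocols rely on error-correcting codes and random sampling~\cite{GO,GGO}.

We keep the outline of~\cite{FW,SJST}: send random data on each channel, test the channels in public, and add up the contributions of those that pass. What we simplify is the test. In those works Bob publishes a fingerprint of what he received. One must therefore construct a family of fingerprints, bound its collision probability, and send a mask to keep the fingerprint from leaking the key. Here Bob publishes \emph{the received number itself}, along with one random decoy. A forgery goes unnoticed only if the decoy happens to be the number Alice sent, and privacy holds because number and decoy can be swapped. These two remarks are the whole proof (Proposition~\ref{prop:main}).

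Hiding a bit in the origin of published values is an idea of Alpern and Schneider~\cite{AS}, developed by Ishai et al.~\cite{IKOS} for anonymous channels, and mixing real data with decoys recalls Rivest's chaffing~\cite{Rivest}. Our observation, which we have not seen elsewhere, is that the decoy which hides the bit also detects tampering.

Pairs cost a logarithmic factor in transmission rate. We remove it for long keys by giving Bob more decoys, placed on a line. This variant does use a finite field and is close to~\cite{FW}, but it needs no new security proof.

\section{Problem definition}
We work in the model of~\cite{CP}. Alice and Bob are joined by $n\geq 2$ \emph{main channels} and by a public channel. At the outset, a computationally unbounded adversary selects $n-1$ main channels, on which it may read, replace, and block messages. We write $i^\ast$ for the remaining, \emph{honest}, channel, which Alice and Bob do not know. The public channel can be read by the adversary, but always delivers its messages intact. Only one party sends in each round, and the parties can sample uniformly from finite sets.

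In the end Alice and Bob output keys $K_A$ and $K_B$ in a finite additive group $\mathcal{K}$. The \emph{view} $V$ of the adversary consists of its coins $r$ and all traffic on the public and corrupted channels.

\begin{defi}[\cite{CP}]\label{defi:security}
  A protocol is $\delta$-reliable if, for every adversary,
  \begin{itemize}
    \item for every fixed $r$ and every $e\in\mathcal{K}$, the distribution of $V$ given $(K_A,K_B)=(k,k+e)$ does not depend on $k$ (perfect privacy), and
    \item $\Pr[K_A\neq K_B]\leq\delta$.
  \end{itemize}
\end{defi}

We will prove privacy in a slightly stronger form: for every adversary, every fixed $r$, and all $v$ and $e$,
\begin{equation}\label{eq:privacy}
  \Pr[V=v,\,K_A=k,\,K_B=k+e]\ \text{ is constant in }k.
\end{equation}
Summing over $v$ and dividing gives the first condition of Definition~\ref{defi:security}. In addition, \eqref{eq:privacy} shows that each of the two keys is uniform and independent of $V$.

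The following small case already displays the whole mechanism.
\begin{ex}
  Let $n=2$, and let all numbers be drawn from $\{1,\ldots,100\}$. Alice sends $71$ on the honest channel and $18$ on the other, where the adversary substitutes $40$. Bob draws the decoys $35$ and $92$, and publishes $\{35,71\}$ and $\{40,92\}$. Since $18$ is missing, Alice tells Bob to discard the second channel. Both output $1$, because $71$ is the larger number in its pair.

  The substitution would have gone unnoticed only if the second decoy had been $18$. Moreover, it was just as likely that Alice would send $35$ and Bob would draw the decoy $71$. The adversary would then have seen exactly the same, but the key would have been $0$.
\end{ex}

\section{The number of rounds}
We first record that three rounds are necessary. The two-round case is left open in~\cite{CP}, but the impersonation argument of Shi et al.~\cite[Thm.\,2]{SJST} settles it, and we merely restate their argument for PRA. Section~\ref{sec:protocol} does not depend on this section.

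\begin{prop}\label{prop:rounds}
  Suppose that a protocol has at most two rounds and that $\Pr[K_A\neq K_B]\leq\delta$ for every adversary. Then some adversary guesses the key of the last sender with probability at least $1-\delta$. Hence, if that key is uniform and independent of $V$ for every adversary, then $\delta\geq 1-1/|\mathcal{K}|$.
\end{prop}
\begin{IEEEproof}
  Say that Alice sends first. If Bob never sends, her messages and her key are unaffected by the adversary. As channels $2,\ldots,n$ might be blocked, Bob's algorithm finds $K_A$ with probability at least $1-\delta$ from the public channel and channel~$1$ alone. An adversary holding channel~$1$ can run this algorithm too.

  Now suppose that Bob sends in the second round. Let $R$ be a sample of Alice's coins, and let $R'$ be a fresh sample conditioned on producing the same public message. The joint distribution of $R$ and $R'$ is symmetric. Give Bob this public message, the message produced by $R$ on channel~$1$, the message produced by $R'$ on channel~$2$, and nothing else. He replies and outputs $K_B$. Let $K'$ be what Alice outputs if her coins are $R'$ and she receives only his replies on the public channel and on channel~$2$.

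  This experiment is an attack on an Alice with coins $R'$, in which $i^\ast=2$ and the adversary samples $R$. Therefore $\Pr[K'=K_B]\geq 1-\delta$. It is also an attack on an Alice with coins $R$, in which $i^\ast=1$ and the adversary samples $R'$. The latter adversary can compute $K'$.
\end{IEEEproof}

For one round and a key $K_A$ independent of $V$, we obtain $\delta\geq 1-\max_k\Pr[K_A=k]$. For uniform keys this is the bound $1-2^{-H(K_A)}$ of~\cite[Prop.\,1]{CP}.\footnote{For non-uniform keys the bound with Shannon entropy can fail. If nothing is sent and each party independently outputs a bit that equals $1$ with probability $0.1$, then $\delta=0.18$, whereas $1-2^{-H(K_A)}>0.27$.}

\section{A polynomial time protocol with decoys}\label{sec:protocol}
Let $Z=\{1,\ldots,N\}$ with $N\geq 2$. For a two-element set $S\subseteq Z$ and $z\in S$, define the \emph{rank} $\rho(z,S)$ to be $0$ if $z$ is the smaller element of $S$ and $1$ if it is the larger. Ranks are added modulo $2$. Protocol~\ref{prot:decoy}, shown in Figure~\ref{prot:decoy}, produces a key in $\mathcal{K}=\{0,1\}^\ell$.

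\begin{figure}[t]
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}
    \textbf{Protocol~\ref{prot:decoy}}
  \end{center}
  \begin{enumerate}
    \item On each channel $i$, Alice sends uniformly random elements $x_{i1},\ldots,x_{i\ell}$ of $Z$.
    \item Bob receives $\tilde{x}_{ij}$, reading anything missing or malformed as a fixed element of $Z$. For each $i$ and $j$ he forms a pair $S_{ij}$ from $\tilde{x}_{ij}$ and a uniformly random decoy in $Z\setminus\{\tilde{x}_{ij}\}$. He publishes the pairs, each in increasing order.
    \item Alice publishes $\mathcal{T}=\{i\mid x_{ij}\in S_{ij}\text{ for all }j\}$. The $j$'th symbols of her key and of Bob's key are, respectively,
    \begin{equation*}
      \sum_{i\in\mathcal{T}}\rho(x_{ij},S_{ij})
      \quad\text{and}\quad
      \sum_{i\in\mathcal{T}}\rho(\tilde{x}_{ij},S_{ij}).
    \end{equation*}
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
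  \caption{Three-round key agreement when $n-1$ of the $n$ main channels are corrupted. All random choices use fresh coins.}
  \label{prot:decoy}
\end{figure}

\begin{prop}\label{prop:main}
  Protocol~\ref{prot:decoy} satisfies~\eqref{eq:privacy} and is $\delta$-reliable for $\delta=1-(1-\varepsilon)^{n-1}$, where $\varepsilon=1/(N-1)$.
\end{prop}
\begin{IEEEproof}
  Fix the coins of the adversary.

  \emph{Reliability.} Condition on the first round. The keys agree unless $\mathcal{T}$ contains an altered channel, that is, an $i$ with $\tilde{x}_{ij}\neq x_{ij}$ for some $j$. Pick one such $j$ for each altered channel. Then $i\in\mathcal{T}$ requires Bob to draw $x_{ij}$ as a decoy for $\tilde{x}_{ij}$, which has probability at most $\varepsilon$. There are at most $n-1$ of these events and they are independent, so with probability at least $(1-\varepsilon)^{n-1}$ none occurs.

  \emph{Privacy.} An execution is determined by the tuple $(x_{ij},S_{ij})_{i,j}$, and all tuples that can occur are equally likely. Given $c\in\mathcal{K}$, replace each $x_{i^\ast j}$ by the element of $S_{i^\ast j}$ of rank $\rho(x_{i^\ast j},S_{i^\ast j})+c_j$, and leave the rest of the tuple as it is. The adversary does not see channel $i^\ast$, so it makes the same substitutions, and the new tuple can also occur. The sets $S_{ij}$ and $\mathcal{T}$ are unchanged, and hence so is the view. Since $i^\ast\in\mathcal{T}$, both keys increase by $c$. This map on executions is a bijection, as using $-c$ undoes it, and \eqref{eq:privacy} follows.
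\end{IEEEproof}

Given a target error probability $\delta\in(0,1)$, take $\eta=\lceil\log_2((n-1)/\delta)\rceil$ and $N=2^{\eta+1}$. Then $\varepsilon\leq 2^{-\eta}$, and the keys differ with probability at most $(n-1)\varepsilon\leq\delta$. The parties send $3n\ell(\eta+1)+n$ bits in total, and apart from sampling they only compare numbers and add bits. Thus PRA is solved in three rounds and in time polynomial in $n$, $\ell$, and $\log(1/\delta)$.

\subsection{Two further instantiations}
It remains to cover the larger alphabets and the general hash families of~\cite{CP}. For this, Bob simply uses more decoys. Let $Z$ be any finite set, $G$ a finite additive group, and $\mathcal{S}$ a finite family of subsets of $Z$, with repetitions allowed. Equip each $S\in\mathcal{S}$ with a fixed bijection $\rho(\cdot,S)\colon S\to G$. In Step~2, let Bob publish a uniformly random member $S_{ij}$ of $\mathcal{S}$ containing $\tilde{x}_{ij}$.

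\begin{prop}\label{prop:sets}
  Suppose that every element of $Z$ lies in exactly $d\geq 1$ members of $\mathcal{S}$, and that any two distinct elements lie together in at most $\varepsilon d$ members, where $\varepsilon\leq 1$. Then the modified protocol, with $\mathcal{K}=G^\ell$, satisfies~\eqref{eq:privacy} and is $\delta$-reliable for $\delta=1-(1-\varepsilon)^{n-1}$.
\end{prop}
\begin{IEEEproof}
  A given element other than $\tilde{x}_{ij}$ is among its decoys with probability at most $\varepsilon$, and each tuple that can occur has probability $(|Z|d)^{-n\ell}$. So the proof of Proposition~\ref{prop:main} applies word for word.
\end{IEEEproof}

First let $\mathcal{S}$ consist of all affine lines in $Z=\mathbb{F}_q^{\eta+1}$, where $\eta\geq 1$; for $q=2$ these are again just the pairs. A line can be written uniquely as $\{b+ka\mid k\in\mathbb{F}_q\}$ with the first nonzero coordinate of $a$ equal to $1$ and the same coordinate of $b$ equal to $0$. Bob draws a random direction and publishes his line in this form, and $b+ka$ has rank $k$. Each point is on $d=(q^{\eta+1}-1)/(q-1)>q^\eta$ lines, and two points are on exactly one. We therefore get a key in $\mathbb{F}_q^\ell$ with $\varepsilon\leq q^{-\eta}$ from
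\begin{equation*}
  3n\ell(\eta+1)\text{ field elements and }n\text{ bits}.
\end{equation*}
This matches the error bound of~\cite[Sec.\,IV-A]{CP}, and its cost $n(\eta+1)(\ell+2)$ up to a factor of $3$, for all $q$, $\ell$, and $\eta$.

We may instead treat the key as a single symbol of $\mathbb{F}_{q^\ell}$ and use lines in dimension $1+\lceil\eta/\ell\rceil$ over that field. This keeps $\varepsilon\leq q^{-\eta}$ and costs at most $3n(2\ell+\eta)$ elements of $\mathbb{F}_q$ and $n$ bits. With $\eta=\lceil\log_q((n-1)/\delta)\rceil$, the rate is $\mathcal{O}(n)$ as soon as the key has $\Omega(\log(n/\delta))$ bits.

Second, let $\mathcal{H}$ be an $\varepsilon$-strongly universal family of maps $G\to Y$, where $G=\mathbb{F}_q^\ell$ and $\varepsilon\leq 1$. By definition, this says that each point of $Z=G\times Y$ lies on exactly $d=|\mathcal{H}|/|Y|$ of their graphs, and that two points with different first coordinates lie together on at most $\varepsilon d$. Distinct points with equal first coordinates share no graph. Giving $(x,y)$ rank $x$ and sending one point per channel, we see that Proposition~\ref{prop:sets} turns every such family into a three-round protocol.\footnote{The connection between hash families and set systems of this kind is classical, see~\cite{Stinson}.}

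The four-round protocol of~\cite{CP} differs from this one in that Alice chooses the graphs. She draws $x_i\in G$ and $h_i\in\mathcal{H}$ uniformly and independently, and sends the point $(x_i,h_i(x_i))$ on channel $i$. Bob announces which channels were blocked, and Alice then publishes the $h_i$. Finally, Bob publishes the set $\mathcal{T}$ of those $i$ for which he received a point on the graph of $h_i$. Each party sums the first coordinates of its own points over $\mathcal{T}$. Our argument is indifferent to this exchange of roles.

\begin{prop}[{\cite[Props.\,4 and 5]{CP}}]\label{prop:four}
  For every $\varepsilon$-strongly universal family with $\varepsilon\leq 1$, the four-round protocol is $\delta$-reliable for $\delta=1-(1-\varepsilon)^{n-1}$.
\end{prop}
\begin{IEEEproof}
  Fix the coins of the adversary. Given the first round, the graphs are independent, and each is uniform among those through Alice's point. So each of the at most $n-1$ altered points is accepted with probability at most $\varepsilon$, independently, and the keys agree if none is. All tuples $(x_i,h_i)_i$ are equally likely, and replacing $x_{i^\ast}$ by $x_{i^\ast}+c$ preserves the view while adding $c$ to both keys. This gives~\eqref{eq:privacy}.
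\end{IEEEproof}

\section{Conclusion and open problems}
Efficient, perfectly private agreement with a single honest channel follows from two facts: a random number is unlikely to equal a given one, and a random number is interchangeable with its decoy. In a QKD network with an authenticated public channel, Protocol~\ref{prot:decoy} can be run over any $n$ vertex-disjoint paths of which at least one is honest. By Proposition~\ref{prop:rounds}, no protocol for uniform secret keys with $\delta<1-1/|\mathcal{K}|$ uses fewer rounds.

The feasibility result, the round complexity, and the rate $\mathcal{O}(n)$ were already available for message transmission~\cite{FW,SJST}; our contribution is the simpler protocol and proof. We have not tried to economise on the public channel, where~\cite{SJST,GGO} do better. It would be interesting to know whether a test as plain as the comparison with one decoy can reach rate $\mathcal{O}(n)$, or a public cost sublinear in the key length, without any algebra.

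\begin{thebibliography}{99}
\bibitem{Salvail}
L.~Salvail, M.~Peev, E.~Diamanti, R.~All\'eaume, N.~L\"utkenhaus, and T.~L\"anger, ``Security of trusted repeater quantum key distribution networks,'' arXiv:0904.4072, 2009.

\bibitem{DDWY}
D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol.~40, pp.~17--47, 1993.

\bibitem{FW}
M.~Franklin and R.~N. Wright, ``Secure communication in minimal connectivity models,'' \emph{J. Cryptol.}, vol.~13, pp.~9--30, 2000.

\bibitem{CP}
R.~B. Christensen and P.~Popovski, ``Private randomness agreement and its application in quantum key distribution networks,'' \emph{IEEE Commun. Lett.}, doi:10.1109/LCOMM.2022.3225262; arXiv:2210.05408, 2022.

\bibitem{SJST}
H.~Shi, S.~Jiang, R.~Safavi-Naini, and M.~A. Tuhin, ``On optimal secure message transmission by public discussion,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:0901.2192.

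\bibitem{FKY}
M.~Fujita, T.~Koshiba, and K.~Yasunaga, ``Perfectly secure message transmission against rational adversaries,'' arXiv:2009.07513, 2020.

\bibitem{GO}
J.~A. Garay and R.~Ostrovsky, ``Almost-everywhere secure computation,'' in \emph{EUROCRYPT}, 2008.

\bibitem{GGO}
J.~Garay, C.~Givens, and R.~Ostrovsky, ``Secure message transmission with small public discussion,'' in \emph{EUROCRYPT}, 2010.

\bibitem{AS}
B.~Alpern and F.~B. Schneider, ``Key exchange using `keyless cryptography','' \emph{Inf. Proc. Lett.}, vol.~16, pp.~79--81, 1983.

\bibitem{IKOS}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Cryptography from anonymity,'' in \emph{FOCS}, 2006.

\bibitem{Rivest}
R.~L. Rivest, ``Chaffing and winnowing: Confidentiality without encryption,'' \emph{CryptoBytes}, vol.~4, no.~1, 1998.

\bibitem{Stinson}
D.~R. Stinson, ``Combinatorial techniques for universal hashing,'' \emph{J. Comp. Sys. Sci.}, vol.~48, pp.~337--346, 1994.
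\end{thebibliography}

\end{document}
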